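\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{On the price of order preservation in distribution-free prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal prediction region is easy to determine exactly when its endpoints are order statistics of shifted responses. Such endpoints are order-preserving: they never fall when a past response rises. This article determines how efficient a prediction interval with this property can be. With $n$ observations and $p$ predictors, every finite-sample valid order-preserving interval has worst-case mean length at least a constant times $n^{-4/(p+4)}$ above the oracle length, even when the truth is a Gaussian linear model. For predictors with a density bounded above and below on a cube, we construct an interval that attains this rate at every twice continuously differentiable regression function. Neither requirement is costly by itself: for uniform predictors, each alone permits the rate $1/n$ up to logarithms. We also show that in high dimensions an order-preserving interval needs exponentially many observations to gain anything from the predictors.
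\end{abstract}

\section{Introduction}

\subsection{Exact determination and order preservation}

Let $(X_1,Y_1),\ldots,(X_N,Y_N)$, with $N=n+1$, be observations in $\R^p\times\R$. The task is to predict $Y_N$ by an interval $[L,U]$. The endpoints are real-valued Borel functions of $X_1,\ldots,X_N$, of $Y_1,\ldots,Y_n$, and of an independent variable $\tau$ that is uniform on $(0,1)$. The interval is empty if $L>U$. It is \emph{finite-sample valid}, or simply \emph{valid}, if
\[
\prob\{L\le Y_N\le U\}\ge 1-\alpha
\]
whenever the observations are independent and identically distributed (iid). The level $0<\alpha<1$ is fixed throughout.

We assess efficiency on iid data from the model
\begin{equation}\label{eq:model}
Y=f(X)+\eps,\qquad \eps\sim\nm(0,1)\text{ independent of }X.
\end{equation}
Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\Pb=1-\Phi$, and $z=\Phi^{-1}(1-\alpha/2)$. An oracle who knows $f$ reports $f(X_N)\pm z$, so we define the \emph{excess mean length} as
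\[
\ex(f)=\E_f(U-L)_+-2z,
\]
where $t_+=\max\{t,0\}$ and $t_-=(-t)_+$.

Hong and Nasreddine (2025) study how to choose a non-conformity measure so that the full conformal prediction region can be determined exactly and has a prescribed shape. Their central sufficient condition is that comparing the $i$-th and $N$-th non-conformity scores reduces to comparing $Y_i-Y_N$ with a function of the predictors. The region is then a half-line, and its endpoint is an order statistic of the responses after shifts that depend only on the predictors. They prove that no valid interval has the shortest mean length irrespective of the distribution, and they leave nearly optimal efficiency for future research.

To find out how far this approach can go, we keep a single consequence of their condition. Call $[L,U]$ \emph{order-preserving} if
\[
L\text{ and }U\text{ are nondecreasing in each of }Y_1,\ldots,Y_n.
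\]
The dependence on the predictors and on $\tau$ is unrestricted, and we assume no linearity, continuity, symmetry or equivariance. The property is also desirable in its own right. In insurance, for instance, it says that a larger past claim cannot lower the predicted range of a future claim.

\subsection{Extant results}

Many prediction intervals are order-preserving. Examples are the order-statistic intervals of Wilks (1941), intersections of two one-sided regions of the kind just described, and the transformation method of Hong (2026) with a fixed transformation. Further examples are order statistics within bins of the predictor space, as in Mondrian conformal prediction (Vovk et al.\ 2005), and weighted quantiles of the responses with nonnegative weights determined by the predictors (Stone 1977).

Intervals built on least squares are generally not order-preserving, and neither is the quadratic two-sided interval of Hong and Nasreddine (2025). Order preservation should also be distinguished from the monotonicity of Vovk et al.\ (2019), which concerns the scores rather than the endpoints.

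Conformal prediction is known to lose little when it is built on a correct model (Burnaev and Vovk 2014; Lei et al.\ 2018). The familiar negative results either demand conditional coverage or measure efficiency over a nonparametric class (Lei and Wasserman 2014; Barber et al.\ 2021; Tibshirani et al.\ 2026). They do not apply to marginal coverage with efficiency measured in a linear model. We know of no earlier lower bound for order-preserving intervals.

The closest ideas come from analysis. Positivity limits the order of approximation of linear operators (Korovkin 1960), and monotonicity limits the accuracy of difference schemes (Godunov 1959; Harten et al.\ 1976). In Korovkin's theory the obstruction is a quadratic test function. We ask for efficiency only at linear functions, and it is validity that brings the quadratic into play. Our high-dimensional bound is related to the fact that a new random point lies outside the convex hull of the earlier ones unless the sample is exponentially large (B\'ar\'any and F\"uredi 1988).

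Our construction also borrows from earlier work. Gibbs et al.\ (2025) obtain coverage from the first-order conditions of a quantile regression on the augmented sample, and they randomize to make it exact. We use both ideas. We combine them with Perron's method of least supersolutions (see Crandall et al.\ 1992) and with the link between order preservation, conservation and $L^1$ contraction found by Crandall and Tartar (1980).

\subsection{Our contributions}

We settle four questions.
\begin{enumerate}
\item[(I)] Can a valid order-preserving interval have excess mean length $O(1/n)$ when $f$ is linear?
\item[(II)] When $p$ is large, can an order-preserving interval learn a linear $f$ from a sample of size polynomial in $p$?
\item[(III)] Can a valid order-preserving interval have excess mean length $O(n^{-4/(p+4)})$?
\item[(IV)] For fixed $p$, does validity alone, or order preservation alone, force such a slow rate?
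\end{enumerate}
Only (III) has a positive answer. Our main result follows from Theorems~\ref{thm:lower}, \ref{thm:valid} and~\ref{thm:upper}. If $X$ has a density on $[0,1]^p$ that is bounded above and away from zero, and $\mathcal B\subset\R^p$ is an open ball, then
\begin{equation}\label{eq:main}
\inf_{\substack{[L,U]\text{ valid and}\\ \text{order-preserving}}}\ \
\sup_{\theta\in\R,\ \beta\in\mathcal B}\ \ex(\theta+\beta^\top x)\ \asymp\ n^{-4/(p+4)}
\qquad(n\to\infty).
\end{equation}
The same rate holds over all $f$ with uniformly bounded first and second derivatives. For these intervals, therefore, a model with $p+1$ parameters is as hard as a nonparametric smoothness class.

Section~2 proves the lower bounds, which answer (I) and (II). Section~3 gives the construction that answers (III). Section~4 works out three examples and answers (IV), and Section~5 offers final comments. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$.

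\section{Answers to Questions (I) and (II)}

In this section we assume $L\le U$. Nothing is lost, since replacing $U$ by $\max\{L,U\}$ keeps the length and the order preservation and does not reduce coverage. The first lemma shows that a valid interval of nearly oracle length has nearly the oracle's endpoints.

\begin{lem}\label{lem:stab}
Let $d(u,l)=\min\{1,(u-z)^2+(l-z)^2\}$. There is $c>0$, depending only on $\alpha$, such that
\[
\varphi(z)(u+l-2z)+\Pb(u)+\Pb(l)-\alpha\ \ge\ c\,d(u,l)\qquad\text{whenever }u+l\ge0 .
\]
\end{lem}

\begin{proof}
Put $u=r+t$ and $l=r-t$, where $r\ge0$. The left-hand side equals
\[
\bigl[2\varphi(z)(r-z)+2\Pb(r)-2\Pb(z)\bigr]+\bigl[\prob\{|\eps|\le r\}-\prob\{|\eps-t|\le r\}\bigr].
\]
The first bracket is strictly convex on $[0,\infty)$ and has minimum $0$ at $r=z$. The second is nonnegative, and for $r>0$ it is strictly increasing in $|t|$. Hence the sum is bounded away from zero outside any neighborhood of $(u,l)=(z,z)$. At that point the value and the gradient vanish, and the Hessian in $(u,l)$ is $z\varphi(z)$ times the identity.
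\end{proof}

\noindent\textbf{Answer to Question (I): No. The excess is at least of order $n^{-4/(p+4)}$.}

\begin{thm}\label{thm:lower}
Suppose $X$ has a bounded density and $\E|X|^2<\infty$, and let $\mathcal B\subset\R^p$ be an open ball. There is $c>0$, depending only on $\alpha$, $\mathcal B$ and the law of $X$, such that for every $n$, every valid order-preserving interval satisfies
\[
\sup_{\theta\in\R,\ \beta\in\mathcal B}\ex(\theta+\beta^\top x)\ \ge\ c\,n^{-4/(p+4)} .
\]
\end{thm}

The idea is to lift the upper half of the error distribution by a concave function of $x$. A concave function lies below its tangent plane at $X_N$, so order preservation prevents $U$ from rising as much as $Y_N$ does. The interval could compensate only by relying heavily on the observations near $X_N$, and there are too few of them.

\begin{proof}
Let $\cE$ denote the supremum, which we may assume is finite. Fix a smooth $\omega\ge0$ with compact support in $\mathcal B$ and $\int\omega^2=1$. Let $\theta$ be uniform on $[-T,T]$ and let $\beta$ have density $\omega^2$, independently of each other and of the predictors, the errors and $\tau$. Write $\prob_0$ for the law of
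\[
W=(X_1,\ldots,X_N,\tau,\theta,\beta,\eps_1,\ldots,\eps_n).
\]
With $f(x)=\theta+\beta^\top x$ and $Y_i=f(X_i)+\eps_i$, the quantities
\[
u(W)=U-f(X_N),\qquad l(W)=f(X_N)-L
\]
are fixed functions of $W$.

\emph{Step 1: the interval has little spare coverage.}
Validity gives $\E_0[\Pb(u)+\Pb(l)]\le\alpha$. Taking expectations in Lemma~\ref{lem:stab} yields
\begin{equation}\label{eq:d}
\E_0\,d(u,l)\le C\cE
\end{equation}
and also $\E_0[\Pb(u)+\Pb(l)]\ge\alpha-\varphi(z)\cE$. Let $A=\min\{\Pb,1/2\}$. We have $0\le\Pb(u)-A(u)\le1\{u<0\}\le C\,d(u,l)$, and the same holds for $l$. Thus
\begin{equation}\label{eq:spare}
\E_0[A(u)+A(l)]\ge\alpha-C\cE .
\end{equation}

\emph{Step 2: a concave perturbation.}
Take $0<h\le1$, $0<\eta\le z/2$ and $s>0$. Put $t=\eta h^2$, $g(x)=s-\eta|x|^2$, and
\[
Y_i^*=Y_i+g(X_i)1\{\eps_i>0\},\qquad i=1,\ldots,N.
\]
Given $(\theta,\beta)$, the pairs $(X_i,Y_i^*)$ are iid. Hence the interval $[L^*,U^*]$ computed from them misses $Y_N^*$ with probability at most $\alpha$. Define
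\[
\tilde\theta=\theta+s+\eta|X_N|^2-t,\qquad
\tilde\beta=\beta-2\eta X_N,\qquad
\tilde\eps_i=\eps_i+t\,1\{|X_i-X_N|<h\}\quad(i\le n).
\]
Let $\widetilde W$ be $W$ with these substitutions, and let $\prob_1$ be its law. The function $\tilde f(x)=\tilde\theta+\tilde\beta^\top x$ satisfies
\begin{equation}\label{eq:tangent}
f(x)+g(x)=\tilde f(x)+t-\eta|x-X_N|^2 .
\end{equation}
On the event $D_s=\{g(X_i)\ge0\text{ for all }i\le N\}$, it follows that
\[
Y_i\le Y_i^*\le Y_i+g(X_i)\le\tilde f(X_i)+\tilde\eps_i,\qquad i\le n .
\]
By order preservation, on $D_s$,
\begin{equation}\label{eq:order}
L^*\ge f(X_N)-l(W),\qquad U^*\le\tilde f(X_N)+u(\widetilde W).
\end{equation}
So $Y_N^*<L^*$ if $\eps_N<\min\{0,-l(W)\}$. If $\eps_N>0$, then $Y_N^*=\tilde f(X_N)+t+\eps_N$ by (\ref{eq:tangent}), so $Y_N^*>U^*$ if $\eps_N>\max\{0,u(\widetilde W)-t\}$. These two events are disjoint, and $\eps_N$ is independent of $(W,\widetilde W)$. Therefore
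\begin{equation}\label{eq:miss}
\alpha\ \ge\ \E_0A(l)+\E_1A(u-t)-\prob(D_s^c).
\end{equation}

\emph{Step 3: change of measure.}
Let $p_0,p_1$ be densities of $\prob_0,\prob_1$ with respect to a common measure, and put $H^2=\int(\sqrt{p_1}-\sqrt{p_0})^2$. Given the predictors, both laws are product measures, and the squared Hellinger distance is subadditive over the factors. The factor for $\theta$ contributes at most $(s+\eta|X_N|^2+t)/T$. The factor for $\beta$ contributes at most $4\eta^2|X_N|^2\int|\nabla\omega|^2$. Each shifted error contributes $2(1-e^{-t^2/8})\le t^2/4$, and the expected number of shifted errors is at most $Cnh^p$. Hence
\begin{equation}\label{eq:hell}
\limsup_{T\to\infty}H^2\le C\eta^2(1+nh^{p+4}).
\end{equation}

Let $V=A(u-t)-\alpha/2$. Then $|V|\le1$. Since $A$ is Lipschitz and $A(z)=\alpha/2$, (\ref{eq:d}) gives $\E_0V^2\le C(\cE+t^2)$. From the identity $p_1-p_0=2\sqrt{p_0}(\sqrt{p_1}-\sqrt{p_0})+(\sqrt{p_1}-\sqrt{p_0})^2$ and the Cauchy--Schwarz inequality,
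\begin{equation}\label{eq:change}
|\E_1V-\E_0V|\le2H(\E_0V^2)^{1/2}+H^2\le C(\cE+t^2+H^2).
\end{equation}
The difference $A(u-t)-A(u)$ is nonnegative, and it is at least $ct$ when $|u-z|\le z/2$, because $t\le z/2$. By (\ref{eq:d}) and Markov's inequality,
\begin{equation}\label{eq:gain}
\E_0A(u-t)\ge\E_0A(u)+ct-C\cE .
\end{equation}

\emph{Step 4: conclusion.}
Insert (\ref{eq:change}), (\ref{eq:gain}) and (\ref{eq:spare}) into (\ref{eq:miss}). Let $T\to\infty$, using (\ref{eq:hell}), and then let $s\to\infty$. No constant depends on $T$, $s$, $\eta$ or $h$, so
\begin{equation}\label{eq:key}
c\,\eta h^2\le C\bigl\{\cE+\eta^2(1+nh^{p+4})\bigr\}.
\end{equation}
Taking $\eta$ to be a sufficiently small constant times $h^2/(1+nh^{p+4})$ gives
\begin{equation}\label{eq:final}
\cE\ge\frac{c\,h^4}{1+nh^{p+4}} .
\end{equation}
The theorem follows with $h=n^{-1/(p+4)}$.
\end{proof}

\noindent\textbf{Remark.} Small violations of order preservation do not restore the parametric rate. Suppose $|X|\le R$, and suppose only that raising the responses by amounts in $[0,\zeta]$ never lowers $L$ or $U$ by more than $\gamma\zeta$, for a fixed $\gamma>0$ and all $\zeta$. Take $s=\eta R^2$ in the proof. The responses compared in (\ref{eq:order}) then differ by at most $5\eta R^2$, so (\ref{eq:key}) holds with an extra term $C\gamma\eta$ on the right. Thus (\ref{eq:final}) holds whenever $C\gamma\le h^2\le1$. For all $\gamma$ below a constant, this gives
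\[
\cE\ge c\min\bigl\{n^{-4/(p+4)},\ n^{-1}\gamma^{-p/2}\bigr\}.
\]
The rate $1/n$ therefore requires $\gamma$ to stay away from zero.

\bigskip
\noindent\textbf{Answer to Question (II): No. The sample size must be exponential in $p$.}

\medskip
For this answer, coverage within the linear model is enough.

\begin{thm}\label{thm:high}
Let $X\sim\nm(0,I_p)$ and $b>0$. Suppose an order-preserving interval has coverage at least $1-\alpha$ under (\ref{eq:model}) for every $f(x)=\theta+\beta^\top x$. Suppose also that, for every $\theta$, its mean length averaged over $\beta\sim\nm(0,b^2I_p/p)$ is at most $\ell$. Then
\[
2\Phi\Bigl(\frac{\ell}{2\sqrt{1+b^2}}\Bigr)-1\ \ge\ 1-\alpha-2b\sqrt{\frac{\log(2n)}{p}}-\frac1{\sqrt p}.
\]
In particular, if $b$ is fixed, $p\to\infty$ and $\log n=o(p)$, then $\liminf\ell\ge2z\sqrt{1+b^2}$.
\end{thm}

\begin{proof}
Draw $\beta$ as stated and, independently, $\theta$ uniformly from $[-T,T]$. Put $v=X_N/|X_N|$ and write $\beta=\beta_\perp+bp^{-1/2}\xi v$, with $\beta_\perp$ orthogonal to $v$. Then $\xi\sim\nm(0,1)$ is independent of $\beta_\perp$ and the predictors. Let $\beta'$ be obtained by replacing $\xi$ with an independent copy $\xi'$. Passing from $\beta$ to $\beta'$ changes each of $Y_1,\ldots,Y_n$ by at most
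\[
r=\frac{b}{\sqrt p}\,|\xi-\xi'|\max_{i\le n}|v^\top X_i|,
\qquad\text{where}\qquad
\E r\le\frac{2b}{\sqrt{\pi p}}\sqrt{2\log(2n)} .
\]

Holding the predictors, the errors and $\tau$ fixed, write $\mathsf U(\theta,\beta)=U-\theta$ and $\mathsf L(\theta,\beta)=L-\theta$. Order preservation gives
\[
\mathsf U(\theta,\beta)\le\mathsf U(\theta+r,\beta')+r,\qquad
\mathsf L(\theta,\beta)\ge\mathsf L(\theta-r,\beta')-r .
\]
With $S=\beta^\top X_N+\eps_N$, coverage implies
\[
1-\alpha\le\prob\{S\le\mathsf U(\theta+r,\beta')+r\}-\prob\{S<\mathsf L(\theta-r,\beta')-r\}.
\]
Since $\theta$ is independent of all the other variables, replacing $\theta\pm r$ by $\theta$ changes each probability by at most $\E r/(2T)$. Put $\mathsf U'=\mathsf U(\theta,\beta')$ and $\mathsf L'=\mathsf L(\theta,\beta')$. The error $\eps_N$ is independent of everything else and has density at most $(2\pi)^{-1/2}$, so
\begin{equation}\label{eq:high}
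1-\alpha\le\prob\{\mathsf L'-r\le S\le\mathsf U'+r\}+\frac{\E r}{T}
\le\prob\{\mathsf L'\le S\le\mathsf U'\}+\frac{2\E r}{\sqrt{2\pi}}+\frac{\E r}T .
\end{equation}

Condition on all variables except $\xi$ and $\eps_N$. Then $\mathsf L'$ and $\mathsf U'$ are fixed, and $S$ is normal with variance $\sigma_1^2=1+b^2|X_N|^2/p$. The conditional probability that $S\in[\mathsf L',\mathsf U']$ is at most $\Psi((\mathsf U'-\mathsf L')/\sigma_1)$, where $\Psi(t)=2\Phi(t/2)-1$. On $[0,\infty)$ the function $\Psi$ is increasing and concave, with $\Psi(0)=0$ and $\Psi\le1$. With $\sigma_0^2=1+b^2$, it follows that
\[
\Psi(t/\sigma_1)\le\Psi(t/\sigma_0)+(1-\sigma_1/\sigma_0)_+\le\Psi(t/\sigma_0)+(1-|X_N|^2/p)_+ .
\]
The last term has mean at most $p^{-1/2}$, and $\E(\mathsf U'-\mathsf L')\le\ell$. By Jensen's inequality, the last probability in (\ref{eq:high}) is at most $\Psi(\ell/\sigma_0)+p^{-1/2}$. Now let $T\to\infty$.
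\end{proof}

\noindent\textbf{Remark.} Given $(\theta,\beta)$, the marginal law of $Y$ is $\nm(\theta,1+|\beta|^2)$, and $|\beta|^2\to b^2$ in probability. Thus $2z\sqrt{1+b^2}$ is the limiting length that is available without looking at the predictors at all.

\section{Proposed strategy}

\noindent\textbf{Answer to Question (III): Yes. The rate in Theorem~\ref{thm:lower} is attained.}

\medskip
We fit a continuous, piecewise multilinear quantile function to the augmented sample. Such a fit is not order-preserving in general, because raising it at one grid point pushes it down at the neighboring ones. A diffusion term cancels this effect on typical samples, and Perron's method deals with all other samples.

Assume $\alpha N>2$, fix $\lambda>0$, and put
\[
a=\frac\alpha2-\frac1N,\qquad J=\lceil n^{1/(p+4)}\rceil,\qquad\delta=J^{-2},\qquad\kappa=\lceil\log n\rceil^2,\qquad
\psi(t)=\min\{1,t_+/\delta\}.
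\]
Divide $[0,1]$ into consecutive intervals of lengths $s_1,\ldots,s_J$, where
\[
s_j=\frac{6j(J+1-j)}{J(J+1)(J+2)},\qquad 0\le j\le J+1 .
\]
The intervals shrink toward the two ends, which will control the boundary bias. They satisfy
\begin{equation}\label{eq:grid}
s_0=s_{J+1}=0,\qquad s_j\le 2/J,\qquad|s_{j+1}-s_j|\le6\delta .
\end{equation}
Products of these intervals form the closed \emph{cells} $Q$ of $[0,1]^p$, with volumes $|Q|$. Their vertices $k$ are called \emph{nodes}. Let $\pi_k$ be the continuous function that is multilinear on each cell, equals $1$ at $k$, and vanishes at the other nodes. Outside the cube, evaluate $\pi_k$ at the nearest point of the cube. Then $\pi_k\ge0$ and $\sum_k\pi_k=1$. A vector $v=(v_k)$ defines the function $v(x)=\sum_k\pi_k(x)v_k$.

Give the cell $Q$ the weight $w_Q=\lambda n|Q|+\kappa/\delta$. For a bag $\{(x_i,y_i)\}_{i\le N}$, define
\[
(\cD v)_k=\sum_{Q\ni k}w_Q\sum_{l\in Q}(v_l-v_k),\qquad
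G_k(v)=\sum_{i=1}^N\pi_k(x_i)\bigl\{\psi(y_i-v(x_i))-a\bigr\}+(\cD v)_k,
\]
where $l$ ranges over the vertices of $Q$. Since $\sum_k(\cD v)_k=0$,
\begin{equation}\label{eq:sum}
\sum_kG_k(v)=\sum_{i=1}^N\psi(y_i-v(x_i))-aN .
\end{equation}
Call $v$ a \emph{barrier} if $G_k(v')\le0$ for every node $k$ and every $v'\le v$ with $v'_k=v_k$. Inequalities between vectors are coordinatewise.

\begin{lem}\label{lem:perron}
Every bag has a least barrier $\hat v$. It is nondecreasing in each $y_i$, and adding a constant to all the $y_i$ adds that constant to $\hat v$. Moreover, $\sum_i\psi(y_i-\hat v(x_i))\le aN$.
\end{lem}

\begin{proof}
Let $v$ be the constant vector with entries $\max_iy_i+N/\min_Qw_Q$, and take $v'\le v$ with $v'_k=v_k$. Every term of $(\cD v')_k$ is nonpositive. If $v'_l\ge\max_iy_i$ for all $l$ that share a cell with $k$, then $\psi(y_i-v'(x_i))=0$ whenever $\pi_k(x_i)>0$. Otherwise $(\cD v')_k\le-N$. In both cases $G_k(v')\le0$, so barriers exist.

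Any barrier $v$ has $G_k(v)\le0$ for all $k$. By (\ref{eq:sum}), $\sum_i\psi(y_i-v(x_i))\le aN<N$, and hence $\max_kv_k>\min_iy_i-\delta$. Also, the numbers $(\cD v)_k$ are at most $N$ and sum to zero, so they are bounded uniformly over barriers. As $-\cD$ is the Laplacian of a connected weighted graph, its null space consists of the constants. Thus $\max_kv_k-\min_kv_k$ is uniformly bounded as well, and the set of barriers is bounded below.

Let $\hat v$ be the coordinatewise infimum of the barriers, and take $v'\le\hat v$ with $v'_k=\hat v_k$. For any barrier $v$, replacing $v'_k$ by $v_k$ gives a vector $v''\le v$ with $v''_k=v_k$, so $G_k(v'')\le0$. Letting $v_k\downarrow\hat v_k$ shows that $G_k(v')\le0$. Hence $\hat v$ is a barrier. Raising a response raises every $G_k$ and so shrinks the set of barriers, which proves monotonicity. The statement about constants follows directly from the definition.
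\end{proof}

Our non-conformity measure is
\[
M(B,(x,y))=y-\hat v(x),\qquad\text{where $\hat v$ is the least barrier of }B\cup\{(x,y)\}.
\]
By Lemma~\ref{lem:perron}, raising $y$ by $t\ge0$ raises each $\hat v_k$ by an amount in $[0,t]$. So $M$ is continuous and nondecreasing in $y$, and it is nonincreasing in the responses in $B$. With $B$ the bag of the first $n$ observations, put
\[
U_0=\sup\{y:M(B,(X_N,y))\le\delta\tau\}\in[-\infty,\infty].
\]
Let $U$ be the point of $[\min_{i\le n}Y_i,\max_{i\le n}Y_i]$ nearest to $U_0$. Let $-L$ be the result of the same construction applied to $-Y_1,\ldots,-Y_n$.

Given the predictors, these endpoints are defined by finitely many linear inequalities, Boolean operations and quantifiers. Fourier--Motzkin elimination therefore determines them exactly in finitely many arithmetic operations and comparisons. In particular, they are Borel functions.

\begin{thm}\label{thm:valid}
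The interval $[L,U]$ is order-preserving. For any exchangeable observations, $\prob\{Y_N>U\}\le\alpha/2$ and $\prob\{Y_N<L\}\le\alpha/2$.
\end{thm}

\begin{proof}
Each of $U_0$, $\min_iY_i$ and $\max_iY_i$ is nondecreasing in $Y_1,\ldots,Y_n$. The same is then true of $U$ and $L$. From now on, $\hat v$ is the least barrier of all $N$ observations. Since $M$ is continuous and nondecreasing in $y$, and $0<\tau<1$,
\begin{equation}\label{eq:equiv}
Y_N>U_0\iff\psi(Y_N-\hat v(X_N))>\tau .
\end{equation}
Exchangeability and Lemma~\ref{lem:perron} give
\begin{equation}\label{eq:cover}
\prob\{Y_N>U_0\}=\frac1N\,\E\sum_{i=1}^N\psi(Y_i-\hat v(X_i))\le a .
\end{equation}
If $Y_N>U$, then $Y_N>U_0$ or $Y_N>\max_{i\le n}Y_i$. The second event has probability at most $1/N$. The argument for $L$ is the same.
\end{proof}

To study efficiency, assume (\ref{eq:model}) and the following condition.
\begin{enumerate}
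\item[(A)] $X$ takes values in $[0,1]^p$, where its density lies between $\rho_0>0$ and $\rho_1$. The function $f$ has continuous first and second partial derivatives on the cube, all bounded in absolute value by $K$. Finally, $\lambda\ge2\rho_1$.
\end{enumerate}
For the rest of this section, constants depend only on $p,\alpha,\rho_0,\rho_1,K$ and $\lambda$. Let $\Omega$ be the event that
\[
\#\{i\le N:X_i\in Q,\ 0\le Y_i-v(X_i)\le\delta\}\le\delta w_Q\quad\text{for every cell $Q$ and every vector $v$.}
\]

\begin{lem}\label{lem:compare}
Under (A), $\prob(\Omega^c)\le C/n$. On $\Omega$ we have $G_k(\hat v)=0$ for all $k$, and every vector $u$ satisfies
\begin{align}
\sum_{i=1}^N\bigl[\psi(Y_i-u(X_i))-\psi(Y_i-\hat v(X_i))\bigr]_+&\le\sum_kG_k(u)_+,\label{eq:plus}\\
\sum_{i=1}^N\bigl[\psi(Y_i-\hat v(X_i))-\psi(Y_i-u(X_i))\bigr]_+&\le\sum_kG_k(u)_-.\label{eq:minus}
\end{align}
\end{lem}

\begin{proof}
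We bound $\prob(\Omega^c)$ by a standard compression argument. Fix $Q$. On $Q$, the function $v(x)$ depends on only $2^p$ coordinates of $v$. Given $v$, consider the points of $\R^{2^p}$ for which all the observations counted for $v$ are still counted. They form a nonempty polyhedron. A minimal face of it is an affine subspace defined by at most $2^p$ equations, each of the form $Y_i-v(X_i)=0$ or $Y_i-v(X_i)=\delta$. So it suffices to check the minimum-norm solutions of at most $(2N+1)^{2^p}$ such systems.

Fix a system and condition on the observations that occur in it. Each remaining observation is counted independently, with probability at most $\rho_1|Q|\delta/\sqrt{2\pi}$. The number $S$ of those counted satisfies
\[
\E e^S\le\exp\bigl\{(e-1)N\rho_1|Q|\delta/\sqrt{2\pi}\bigr\}\le\exp(\lambda n|Q|\delta).
\]
Hence $\prob\{S+2^p>\delta w_Q\}\le e^{2^p-\kappa}$, and
$\prob(\Omega^c)\le J^p(2N+1)^{2^p}e^{2^p-\kappa}\le C/n$.

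Now work on $\Omega$. For $l\ne k$, the function $G_k$ is continuous and piecewise linear in $v_l$. Each cell containing both $k$ and $l$ adds $w_Q$ to the slope through $\cD$, and the observations in that cell subtract at most $\delta^{-1}\cdot\delta w_Q$. Other observations contribute nothing. Therefore
\begin{equation}\label{eq:offdiag}
G_k(v)\text{ is nondecreasing in }v_l\text{ for every }l\ne k .
\end{equation}
It follows that $v$ is a barrier exactly when $G_k(v)\le0$ for all $k$. If $G_k(\hat v)<0$, then lowering $\hat v_k$ slightly would give a smaller barrier. So $G_k(\hat v)=0$.

Let $v$ be the coordinatewise maximum of $u$ and $\hat v$. By (\ref{eq:offdiag}), $G_k(v)\ge G_k(u)$ if $v_k=u_k$, and $G_k(v)\ge G_k(\hat v)=0$ otherwise. In both cases $G_k(u)-G_k(v)\le G_k(u)_+$. Summing over $k$ and using (\ref{eq:sum}),
\[
\sum_i\bigl[\psi(Y_i-u(X_i))-\psi(Y_i-v(X_i))\bigr]\le\sum_kG_k(u)_+ .
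\]
This implies (\ref{eq:plus}), because $v(x)\ge\max\{u(x),\hat v(x)\}$. If $v$ is instead the coordinatewise minimum, the same reasoning gives $G_k(v)-G_k(u)\le G_k(u)_-$ and hence (\ref{eq:minus}).
\end{proof}

\begin{thm}\label{thm:upper}
Under (A), the interval $[L,U]$ satisfies $\ex(f)\le Cn^{-4/(p+4)}$.
\end{thm}

\begin{proof}
Put $q=f+z$ and $\Delta=U-q(X_N)$. Since $U$ lies within the range of the responses,
\begin{equation}\label{eq:crude}
|\Delta|\le C+\max_{i\le n}|\eps_i| .
\end{equation}
The same holds for $L$, so we may assume that $n$ is large. Note that $n\asymp J^{p+4}$ and $\delta^2\asymp n^{-4/(p+4)}$. We will show that both $\E\Delta^2$ and $\E\Delta$ are at most $C\delta^2$.

\emph{Step 1: the equations near the true quantile.}
Let $m_k=n\sum_{Q\ni k}|Q|$. Then $N\E\pi_k(X)\asymp m_k$. Since $\sum_{j=1}^J1/s_j\le CJ^2\log n$,
\begin{equation}\label{eq:mass}
\sum_km_k=2^pn,\qquad
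\sum_k\frac1{m_k}=\frac1n\Bigl(\sum_{j=0}^J\frac1{s_j+s_{j+1}}\Bigr)^p\le CJ^{p-4}(\log n)^p .
\end{equation}
For $|t|\le1$, let $u^t_k=q(k)+t$. Multilinear interpolation reproduces affine functions, and the cells have diameter at most $C/J$. So there is $\gamma\le C\delta$ such that
\begin{equation}\label{eq:interp}
|u^t(x)-q(x)-t|+\delta\le\gamma\qquad\text{for all }x\in[0,1]^p .
\end{equation}

In $(\cD u^t)_k$, expand $f(l)-f(k)=\nabla f(k)^\top(l-k)+O(\delta)$. The remainders total at most $C\delta\sum_{Q\ni k}w_Q\le C(\delta m_k+\kappa)$. For the linear term, fix a coordinate $j$. Let $s^-$ and $s^+$ be the lengths of the intervals on the two sides of $k$ in that coordinate, a missing interval having length $0$. For a cell $Q\ni k$, the sum $\sum_{l\in Q}(l-k)_j$ equals $\pm2^{p-1}s^\pm$, according to the side on which $Q$ lies. The product structure of the grid gives
\[
n\sum_{Q\ni k}|Q|(\pm s^\pm)=(s^+-s^-)m_k,\qquad
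\Bigl|\sum_{Q\ni k}(\pm s^\pm)\Bigr|\le2^{p-1}|s^+-s^-| .
\]
By (\ref{eq:grid}), $|s^+-s^-|\le6\delta$ at every node, including those on the boundary. Hence $|(\cD u^t)_k|\le C(\delta m_k+\kappa)$.

By (\ref{eq:interp}), $\E[\psi(Y-u^t(X))\mid X]=\Pb(z+t)+O(\delta)$. Also $a=\Pb(z)+O(\delta)$. Therefore
\[
\E G_k(u^t)=N\E\pi_k(X)\,\{\Pb(z+t)-\Pb(z)\}+O(\delta m_k+\kappa).
\]
The centered variable $G_k(u^t)-\E G_k(u^t)$ is a sum of independent terms, each bounded by $2$, with total variance at most $Cm_k$. Its fourth moment is thus at most $C(m_k^2+m_k)$. Put
\[
r_k=\sqrt{m_k}+\delta m_k+\kappa .
\]
For $0<t\le1$, each of $G_k(u^t)$ and $-G_k(u^{-t})$ is then bounded above by a variable $\xi-ctm_k$ with $\E\xi^4\le Cr_k^4$. Since $(\xi-x)_+\le\min\{|\xi|,\xi^4/x^3\}$ for $x>0$,
\begin{equation}\label{eq:Xi}
\frac1N\sum_k\E\bigl[G_k(u^t)_++G_k(u^{-t})_-\bigr]\le C\,\Xi(t),
\qquad\Xi(t)=\frac1n\sum_k\min\Bigl\{r_k,\frac{r_k^4}{(tm_k)^3}\Bigr\}.
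\end{equation}

We need two bounds on $\Xi$. Splitting each integral at $t=r_k/m_k$ and using (\ref{eq:mass}),
\begin{equation}\label{eq:int}
\int_0^1\Xi(t)\,dt\le\frac Cn\sum_k\frac{r_k^2}{m_k}
\le\frac Cn\Bigl(J^p+\delta^2n+\kappa^2\sum_k\frac1{m_k}\Bigr)\le C\delta^2 .
\end{equation}
Next, $\min\{r_k,r_k^4/m_k^3\}$ is at most $C/m_k$, $C\delta^4m_k$ or $C\kappa^2/m_k$, according as the first, second or third term of $r_k$ is the largest. In the third case we use $\min\{r,r^4/m^3\}\le r^2/m$. So, by (\ref{eq:mass}),
\begin{equation}\label{eq:one}
\Xi(1)\le C\delta^4(\log n)^{p+4}.
\end{equation}

\emph{Step 2: the second moment of $\Delta$.}
Let $\zeta=Y_N-q(X_N)=\eps_N-z$, which is independent of $\Delta$. Except on an event of probability $2/N$, the response $Y_N$ lies strictly within the range of the others, and then $Y_N>U$ is equivalent to $Y_N>U_0$. Outside that exceptional event, (\ref{eq:equiv}) and (\ref{eq:interp}) give
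\begin{align*}
t+\gamma\le\zeta\le\Delta\ &\Longrightarrow\ \psi(Y_N-\hat v(X_N))\le\tau<\psi(Y_N-u^t(X_N)),\\
\Delta<\zeta\le-t-\gamma\ &\Longrightarrow\ \psi(Y_N-u^{-t}(X_N))\le\tau<\psi(Y_N-\hat v(X_N)).
\end{align*}
Integrate over $\tau$, and then apply exchangeability, Lemma~\ref{lem:compare} and (\ref{eq:Xi}). The two events on the left have total probability at most $C\{\Xi(t)+1/n\}$. The density of $\zeta$ is bounded below on $[-3,3]$. With $D=\min\{|\Delta|,3\}$, we conclude that
\begin{equation}\label{eq:tail}
\E(D-\gamma-t)_+\le C\{\Xi(t)+1/n\},\qquad0<t\le1 .
\end{equation}
For $x\le3$ we have $\int_0^1(x-t)_+\,dt\ge x_+^2/6$. So (\ref{eq:int}) and (\ref{eq:tail}) yield $\E(D-\gamma)_+^2\le C\delta^2$, and hence $\E D^2\le C\delta^2$.

Since $\gamma\le1$ for large $n$, taking $t=1$ in (\ref{eq:tail}) gives $\prob\{|\Delta|>3\}\le C\{\Xi(1)+1/n\}$. By (\ref{eq:crude}), the normal tail bound and (\ref{eq:one}),
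\[
\E\bigl[\Delta^21\{|\Delta|>3\}\bigr]\le C(\log n)\,\prob\{|\Delta|>3\}+C/n\le C\delta^2 .
\]
Thus $\E\Delta^2\le C\delta^2$.

\emph{Step 3: the mean of $\Delta$.}
On $\Omega$, Lemma~\ref{lem:compare} and (\ref{eq:sum}) give $\sum_i\psi(Y_i-\hat v(X_i))=aN$. By (\ref{eq:cover}),
\[
\prob\{Y_N>U\}\ge a\,\prob(\Omega)-2/N\ge\alpha/2-C/n .
\]
On the other hand, Taylor's theorem gives
\[
\prob\{Y_N>U\}=\E\,\Pb(z+\Delta)\le\alpha/2-\varphi(z)\E\Delta+C\,\E\Delta^2 .
\]
Hence $\E\Delta\le C\delta^2$. Applying Steps 1--3 to $-Y$ gives the same two bounds for $\Delta'=f(X_N)-z-L$. Finally,
\[
(U-L)_+=(2z+\Delta+\Delta')_+\le2z+\Delta+\Delta'+\frac{(\Delta+\Delta')^2}{2z},
\]
and taking expectations completes the proof.
\end{proof}

\noindent\textbf{Remark.} External randomization can be avoided if the interval may depend on the order in which the data are listed. Replace $\tau$ by $\hat\tau=n^{-1}\#\{i\le n:X_{i1}\le X_{11}\}$, where $X_{i1}$ is the first coordinate of $X_i$. This does not affect order preservation. Given $B$ and $(X_N,Y_N)$, the variable $\hat\tau$ is stochastically at least uniform. The interval grows with $\tau$, so it remains valid. Under (A), $\hat\tau$ is conditionally distributed as $\lceil n\tau\rceil/n$. The mean length then increases by at most $n^{-1}\E(\max_iY_i-\min_iY_i)=O(\sqrt{\log n}/n)$. So (\ref{eq:main}) also holds for nonrandomized intervals.

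\section{Illustration}

\noindent\textbf{Answer to Question (IV): No. Each requirement alone permits the rate $1/n$, up to logarithms.}

\medskip
In the following examples, $X$ is uniform on $[0,1]^p$, $n$ is large, and $f(x)=\theta+\beta^\top x$ with $\beta$ in a fixed ball $\mathcal B$. Example~A treats fixed linear shifts, and Examples~B and~C answer Question~(IV). The latter two use the bound
\begin{equation}\label{eq:shift}
\prob\{|\eps-t|\le r\}\ge\prob\{|\eps|\le r\}-t^2,\qquad r\ge0,\ t\in\R,
\end{equation}
which follows from Taylor's theorem because the left-hand side is even in $t$.

\subsection*{Example A: a fixed linear shift}

The upper endpoint in Theorem~3 of Hong and Nasreddine (2025) is an order statistic of the numbers $Y_i-\beta_0^\top(X_i-X_N)$, for a fixed vector $\beta_0$. Then $U-f(X_N)=R-(\beta-\beta_0)^\top X_N$, where $R$ is independent of $X_N$. For any $L\le U$ that makes the interval valid, Lemma~\ref{lem:stab} gives
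\[
\ex(f)\ge c\inf_{s\in\R}\E\min\bigl\{1,(s-(\beta-\beta_0)^\top X)^2\bigr\}.
\]
Unless $\beta=\beta_0$, this is a positive number that does not depend on $n$. Theorem~\ref{thm:upper} reduces this constant excess to $O(n^{-4/(p+4)})$ while keeping validity and order preservation.

\subsection*{Example B: validity alone}

We use split conformal prediction (Lei et al.\ 2018). Let $x_0$ be the center of the cube. From the first half of the sample compute $\hat f(x)=\bar Y+\hat\beta^\top(x-x_0)$, where $\hat\beta$ is the average of $12(X_i-x_0)(Y_i-\bar Y)$. Moment bounds for sample means show that $\nu=\sup_{x\in[0,1]^p}(\hat f(x)-f(x))^2$ satisfies $\E\nu^4\le Cn^{-4}$. Let $R$ be the $\lceil(m+1)(1-\alpha)\rceil$-th smallest of the $m$ absolute residuals in the second half. The interval $\hat f(X_N)\pm R$ is valid.

Let $F$ be the distribution function of an absolute residual, given the first half. Then $F(R)$ has the law of the corresponding uniform order statistic. So $S=F(R)+\nu-(1-\alpha)$ satisfies $\E S\le C/n$ and $\E S^4\le C/n^2$. When $S\le\alpha/2$, (\ref{eq:shift}) gives
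\[
R\le\Phi^{-1}(1-\alpha/2+S/2)\le z+\frac{S}{2\varphi(z)}+CS^2 .
\]
Since $R$ is at most a constant times the mean absolute residual, $\E R^2\le C$. By the Cauchy--Schwarz and Markov inequalities, the event $S>\alpha/2$ contributes at most $C/n$ to $\E R$. Hence $\ex(f)\le C/n$.

\subsection*{Example C: order preservation alone}

Take the largest axis-parallel box in the cube that is centered at $X_N$. Let $\widehat Y$ be the average of the responses whose predictors fall in this box, or $Y_1$ if there are none. Given $X_N$ and the number $m\ge1$ of these responses, $\widehat Y-f(X_N)$ is an average of $m$ independent centered variables with bounded variance. The volume $V$ of the box is a product of $p$ independent uniform variables on $(0,1)$. Therefore
\[
\E(\widehat Y-f(X_N))^2\le C\,\E\frac1{m+1}\le C\,\E\min\Bigl\{1,\frac1{nV}\Bigr\}\le\frac{C(\log n)^p}{n}.
\]
By (\ref{eq:shift}), for a suitable constant $C'$ the interval $\widehat Y\pm\{z+C'(\log n)^p/n\}$ has coverage at least $1-\alpha$ for all $\theta\in\R$ and $\beta\in\mathcal B$. It is order-preserving, and its excess mean length is $O((\log n)^p/n)$.

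\section{Concluding remarks}

Reducing a conformal prediction region to order statistics of shifted responses makes its determination exact, but it also makes the endpoints order-preserving. Among valid intervals with that property, the best possible excess mean length in a Gaussian linear model is of order $n^{-4/(p+4)}$, for the designs covered by (\ref{eq:main}). Bringing the excess below $\epsilon$ thus takes on the order of $\epsilon^{-1-p/4}$ observations, whereas split conformal prediction needs only $O(\epsilon^{-1})$. An exactly computable method that is efficient in linear models must sometimes lower an endpoint when a past response rises.

Two matters remain open. We have not bounded the running time of the construction in Section~3, whose purpose is to show that the lower bound is sharp. Also, Theorem~\ref{thm:lower} covers unbounded predictors such as Gaussian ones, while the matching upper bound is proved only on a cube.

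\section*{References}
\begin{description}

\item{} B\'ar\'any, I.~and F\"uredi, Z.~(1988). On the shape of the convex hull of random points. \emph{Probability Theory and Related Fields}~77, 231--240.

\item{} Barber, R.F., Cand\`es, E.J., Ramdas, A.~and Tibshirani, R.J.~(2021). The limits of distribution-free conditional predictive inference. \emph{Information and Inference}~10, 455--482.

\item{} Burnaev, E.~and Vovk, V.~(2014). Efficiency of conformalized ridge regression. \emph{Proceedings of the 27th Conference on Learning Theory}. arXiv:1404.2083.

\item{} Crandall, M.G., Ishii, H.~and Lions, P.-L.~(1992). User's guide to viscosity solutions of second order partial differential equations. \emph{Bulletin of the American Mathematical Society}~27, 1--67.

\item{} Crandall, M.G.~and Tartar, L.~(1980). Some relations between nonexpansive and order preserving mappings. \emph{Proceedings of the American Mathematical Society}~78, 385--390.

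\item{} Gibbs, I., Cherian, J.J.~and Cand\`es, E.J.~(2025). Conformal prediction with conditional guarantees. \emph{Journal of the Royal Statistical Society, Series B}~87. arXiv:2305.12616.

\item{} Godunov, S.K.~(1959). A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics. \emph{Matematicheskii Sbornik}~47, 271--306.

\item{} Harten, A., Hyman, J.M.~and Lax, P.D.~(1976). On finite-difference approximations and entropy conditions for shocks. \emph{Communications on Pure and Applied Mathematics}~29, 297--322.

\item{} Hong, L.~(2026). A new strategy for finite-sample valid prediction of future insurance claims in the regression setting. arXiv:2601.21153.

\item{} Hong, L.~and Nasreddine, N.R.~(2025). On some practical challenges of conformal prediction. arXiv preprint, first posted October 2025.

\item{} Korovkin, P.P.~(1960). \emph{Linear Operators and Approximation Theory}. Delhi: Hindustan Publishing.

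\item{} Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R.J.~and Wasserman, L.~(2018). Distribution-free predictive inference for regression. \emph{Journal of the American Statistical Association}~113, 1094--1111.

\item{} Lei, J.~and Wasserman, L.~(2014). Distribution-free prediction bands for non-parametric regression. \emph{Journal of the Royal Statistical Society, Series B}~76, 71--96.

\item{} Stone, C.J.~(1977). Consistent nonparametric regression. \emph{Annals of Statistics}~5, 595--620.

\item{} Tibshirani, R.J., Barber, R.F.~and Ramdas, A.~(2026). Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310.

\item{} Vovk, V., Gammerman, A.~and Shafer, G.~(2005). \emph{Algorithmic Learning in a Random World}. New York: Springer.

\item{} Vovk, V., Shen, J., Manokhin, V.~and Xie, M.~(2019). Nonparametric predictive distributions based on conformal prediction. \emph{Machine Learning}~108, 445--474.

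\item{} Wilks, S.S.~(1941). Determination of sample sizes for setting tolerance limits. \emph{Annals of Mathematical Statistics}~12, 91--96.

\end{description}

\end{document}
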